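# WHICH PARETO POINT DOES THE BREGMAN–NEWTON METHOD SELECT? PSPACE-HARDNESS WITH TWO OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansary and Dutta recently proposed a Newton method with Bregman regularization for convex multiobjective optimization. We ask which Pareto point it selects. For one linear or strongly convex quadratic objective, the limit solves an explicit convex program. We prove that, for two objectives, approximating one coordinate of the limit to constant accuracy is PSPACE-hard. This holds for strongly convex quadratics on the unit cube with the usual entropy, and for linear objectives on a polytope with the entropy of the slacks. The hard instances work for all but an arbitrarily small fraction of the starting points, so a multi-start strategy typically finds only one end of their Pareto set. The results concern exact iterates, with the dimension part of the input and the coefficients written in binary.

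**Keywords.** Bregman functions; Computational complexity; Multiobjective Newton method; Multi-start; Scalarizing weights.

## 1. Introduction

Descent methods for multiobjective optimization, such as the steepest descent method [15] and Newton's method [14], do not ask the user for weights. The weights appear instead as the Lagrange multipliers of a subproblem, and they change at every iteration. Ansary and Dutta [3] handle constraints by adding a Bregman distance to the Newton subproblem. They single out these multipliers as an essential difference from scalar optimization. To approximate the Pareto set of a box-constrained problem, they run their method from uniformly distributed starting points, with an entropy as the Bregman function.

Convergence and rates for related methods have been studied in [6, 7, 22]. A method that chooses its own weights, however, also chooses the final trade-off between the objectives. It is natural to ask what that choice is. For scalar Bregman methods there is often a good answer: the limit is the Bregman projection of the starting point onto the solution set [17, 18]. There is also a good answer for the multiobjective Newton method without a Bregman term, since on strongly convex quadratics it solves a Chebyshev scalarization in one step. One might therefore expect a similar description for the method of [3].

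We show that there is no efficiently computable description unless P = PSPACE. From a quantified Boolean formula we construct two strongly convex quadratics on the unit cube. From all but an arbitrarily small fraction of the starting points, the method converges to a point whose last coordinate is at least $9/10$ if the formula is true and at most $1/10$ if it is false (Theorem 4.1). Pareto minimizers of both kinds exist in every instance. We obtain the same conclusion for two linear objectives on a polytope, where the Pareto set is an explicitly known segment (Theorem 5.1). It is known that multi-start need not produce a well-spread front [20]. In our instances it collapses onto one end, and deciding which end is PSPACE-hard.

The closest earlier results that we know concern the path of the simplex method [1, 10, 13], the equilibria selected by Lemke–Howson and homotopy methods [16], and online gradient descent on a stream of examples [5]. Obstructions of another kind to describing the limits of stochastic gradient methods appear in [9]. Our problems are fixed and convex, and the one-objective case has the simple answer above. The hardness comes from the multipliers, whose cumulative difference acts as an integer counter.

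Two ingredients are borrowed. Our counter program adapts the idea of evaluating a formula by non-crossing paths in a layered grid [2]. Encoding a circuit by linear inequalities goes back to [11], and geometrically decreasing gate weights are used, for example, in [12].

Section 2 recalls the method. Section 3 shows how its multipliers can execute a program. Sections 4 and 5 treat the strongly convex case and the linear case.

## 2. Preliminaries, the Algorithm, and Its Multipliers

Let $\bar S=\{x\in\mathbb R^n: b_i(x)\ge0 \text{ for all } i\}$ be a polytope with nonempty interior $S$, given by finitely many nonconstant affine functions $b_i$. We consider

$$\min_{x\in\bar S}\,(f_1(x),\dots,f_m(x)), \tag{MOP}$$

where each $f_j$ is a convex quadratic function, possibly affine. The Bregman function and its distance are

$$h(x)=\sum_i b_i(x)\log b_i(x),\qquad D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle. \tag{2.1}$$

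For the unit cube this is the function used in [3, (5.1)], namely

$$h(x)=\sum_{i=1}^n\chi(x_i),\qquad \chi(u)=u\log u+(1-u)\log(1-u).$$

Note that $\chi'(u)=\log\frac{u}{1-u}$ and $\chi''\ge4$.

**Algorithm 1** (Ansary and Dutta [3]).

- **Step 1:** Choose $x^0\in S$, $\mu\ge0$ and $\beta,\varrho\in(0,1)$. Set $k=0$.
- **Step 2:** Let $d^k$ minimize $t_k(d)+\frac12D_h(x^k+d,x^k)$ subject to $x^k+d\in\bar S$, where
$$t_k(d)=\max_j\Big\{\langle\nabla f_j(x^k),d\rangle+\tfrac12\langle d,\nabla^2f_j(x^k)d\rangle\Big\}+\tfrac\mu2\|d\|^2.$$
- **Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{1,\varrho,\varrho^2,\dots\}$ with $f_j(x^k+\alpha d^k)\le f_j(x^k)+\beta\alpha t_k(d^k)$ for all $j$.
- **Step 4:** Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$, and return to Step 2.

The choice $\mu=0$ gives the method of [3, Section 3]. A positive $\mu$ gives that of [3, Section 4] with equal regularization parameters. We omit the stopping test and return to it in Remark 5.1.

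Put $H=h+\mu\|\cdot\|^2$. The following lemma uses standard arguments; compare [7, 8].

**Lemma 2.1.** *For every $k$, we have $\alpha_k=1$, $x^{k+1}\in S$, and $f_j(x^{k+1})\le f_j(x^k)$ for all $j$. There are weights $\lambda^k_j\ge0$ with sum one, supported on the indices that maximize $f_j(x^{k+1})-f_j(x^k)$, such that*

$$\sum_j\lambda_j^k\nabla f_j(x^{k+1})+\tfrac12\big(\nabla H(x^{k+1})-\nabla H(x^k)\big)=0. \tag{2.2}$$

*The sequence $\{x^k\}$ converges to a weak Pareto minimizer.*

*Proof.* The quadratic models are exact, and comparison with $d=0$ gives $t_k(d^k)\le0$. Hence the unit step is accepted and no objective increases. The derivative of $h$ at a boundary point towards an interior point is $-\infty$, so $x^{k+1}\in S$. Equation (2.2) is then the optimality condition in Step 2.

By convexity and the three-point identity [8], every $x\in\bar S$ satisfies

$$2\sum_j\lambda_j^k\big(f_j(x^{k+1})-f_j(x)\big)\le D_H(x,x^k)-D_H(x,x^{k+1}). \tag{2.3}$$

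Let $x^*$ be a cluster point. Then $f_j(x^*)\le f_j(x^k)$ for all $j$ and $k$, so $D_H(x^*,x^k)$ is nonincreasing. For the function (2.1), $D_H(x^*,x)\to0$ if and only if $x\to x^*$. Thus $x^k\to x^*$. If some $x$ had $f_j(x)<f_j(x^*)$ for all $j$, the left side of (2.3) would stay above a positive constant. This is impossible because $D_H\ge0$. □

**Remark 2.1.** The limit is easy to describe in three cases.

1. For one strongly convex objective, it solves a convex quadratic program and is computable in polynomial time [19].
2. For one linear objective $f$, summing (2.2) shows that $x^k$ minimizes $kf+\frac12D_H(\cdot,x^0)$. The limit therefore minimizes $D_H(\cdot,x^0)$ over the optimal face, as in [18].
3. For several strongly convex objectives, with $\mu=0$ and the Bregman term deleted, $x^1$ minimizes $\max_j(f_j(x)-f_j(x^0))$ over $\bar S$, and the sequence stays there.

Now let $m=2$, and suppose that $f_1-f_2$ is a positive multiple of an affine function $y$. Write $y^k=y(x^k)$ and define the *counter*

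$$s_k=\sum_{i<k}(\lambda_1^i-\lambda_2^i).$$

If $y^{k+1}>y^k$, only the first objective can have positive weight. If $y^{k+1}<y^k$, only the second can. Hence

$$s_0=0,\qquad |s_{k+1}-s_k|\le1,\qquad s_{k+1}-s_k=\operatorname{sign}(y^{k+1}-y^k)\ \text{ if } y^{k+1}\ne y^k. \tag{2.4}$$

So the motion of $y$ drives the counter. Conversely, after (2.2) is summed, $s_k$ acts as a price on $y$. We use this feedback to compute.

## 3. Counters, Clocks, and Scalarizing Weights

Fix a closed quantified Boolean formula $\Phi$ in prenex form and a rational $\gamma\in(0,1)$. Put $\omega=1$ if $\Phi$ is true and $\omega=-1$ otherwise. Deciding whether $\omega=1$ is PSPACE-complete [21]. "Polynomial" always refers to the length of the input $(\Phi,\gamma)$.

We first write a long counter program that computes $\omega$. We then construct a polytope in which one coordinate serves as a clock and confines $y$ to an interval that depends on the current instruction.

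### 3.1. A counter program

Consider four instructions acting on an integer $\nu$:

$$\mathsf P:\nu\mapsto\nu+1,\quad \mathsf M:\nu\mapsto\nu-1,\quad \mathsf C:\nu\mapsto\nu-\operatorname{sign}\nu,\quad \mathsf E:\nu\mapsto\nu+\operatorname{sign}\nu.$$

Here $\operatorname{sign}0=0$, and words are executed from left to right. An execution is *legal* if $\mathsf E$ is never applied at $0$.

**Lemma 3.1.** *There is a word $\pi(\Phi)$, of at most exponential length, that legally takes $0$ to $\omega$. Its length, and its $j$-th letter for $j$ given in binary, are computable in polynomial time.*

*Proof.* If $\Phi$ has no quantifiers, take $\mathsf P$ or $\mathsf M$ according to its value. Otherwise let $\pi_0,\pi_1$ be the words for the two values of the first variable. By induction they have a common length $L$. For a universal quantifier, take

$$\pi_0\,(\mathsf{EM})^L\,\mathsf M\;\pi_1\;\mathsf{PP}\,(\mathsf{CP})^{2L}\,\mathsf{MM}.$$

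The word $\mathsf{EM}$ fixes positive integers and lowers negative ones by $2$. The word $(\mathsf{CP})^{2L}$ maps every $\nu\ge1-4L$ to $\max\{\nu,1\}$.

If $\pi_0$ returns $1$, then $\pi_1$ starts at $0$, and the remaining letters preserve its result. If $\pi_0$ returns $-1$, then $\pi_1$ starts at $-2L-2$. The counter stays in $[-3L-2,-L-2]$ during $\pi_1$, so the execution is legal, and the remaining letters return $-1$.

For an existential quantifier, interchange $\mathsf P$ and $\mathsf M$ outside $\pi_0$ and $\pi_1$, and argue symmetrically. In both cases the new length is $8L+5$. A given letter is found by descending one branch of the recursion. □

Replace each letter of $\pi(\Phi)\mathsf E$ by three intervals, as follows.

| Letter | First | Second | Third |
|---|---|---|---|
| $\mathsf P$ | $\{1\}$ | $\{2\}$ | $\{0\}$ |
| $\mathsf M$ | $\{-1\}$ | $\{-2\}$ | $\{0\}$ |
| $\mathsf C$ | $[-1,1]$ | $\{2\}$ | $\{0\}$ |
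| $\mathsf E$ | $\{-2\}$ | $[-1,1]$ | $\{0\}$ |

Put $\{2\},\{0\}$ before this list and $[-2,2]$ after it. Call the result $J_1,\dots,J_N$, and set $J_0=\{0\}$.

By Lemma 3.1 and the standard simulation of algorithms by circuits [4, Chapter 6], we can construct in polynomial time a circuit of AND and NOT gates with the following behavior. Given the bits of $j\in\{0,\dots,N\}$, it returns the endpoints of $J_j$ and a flag that equals one exactly when $j\ge1$.

Let $q$ be three more than the number of gates plus twice the number of input bits. Put

$$p=3q+6,\qquad n=4q+9,\qquad \kappa=\frac{\gamma}{100n^2}.$$

### 3.2. The clock

Choose a rational $\eta$ with $0<\eta\le\kappa/(N+1)^2$ such that $\chi'(1-\kappa)/\eta$ is within $1/4$ of an integer. For example, take $M=\lceil2(N+1)^2/\kappa^2\rceil$ and approximate $\chi'(1-\kappa)/M$ with relative error at most $1/(8M)$. Define

$$\theta(u)=\frac{\chi'(u)-\chi'(1-\kappa)}{\eta},\qquad \tau(u)=\frac{u-(1-\kappa)}{\eta\kappa(1-\kappa)}.$$

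The quantity $\theta$ will advance by about one per iteration, and $\tau$ is its linearization at $1-\kappa$.

We have $du/d\theta=\eta u(1-u)$. Hence $\tau$, as a function of $\theta$, satisfies $\tau(0)=0$, $\tau'(0)=1$ and $|\tau''|\le\eta e^{\eta|\theta|}$. It follows that

$$|\tau(u)-\theta(u)|\le\kappa\qquad\text{whenever }|\theta(u)|\le N+1. \tag{3.1}$$

Define $T$ by $\tau(T)=N-\frac12+2\kappa$, so that $1-\kappa<T\le1-\kappa/2$. Set

$$\delta=\eta\kappa^2/2,\qquad K=\lceil2/(\kappa\eta)\rceil+N+1,$$

and define

$$U_0=\{u\in[\kappa/2,T]:\tau(u)\le\tfrac12-\kappa\},$$

$$U_j=\{u\in[\kappa/2,T]:|\tau(u)-j|\le\tfrac12-\kappa\},\qquad 1\le j\le N.$$

Call $u^0$ *admissible* if $\kappa\le u^0\le1-2\kappa$ and $\theta(u^0)$ is within $\frac12-4\kappa$ of an integer, which we denote by $-k_0$. In particular, $1/2$ is admissible. For an admissible $u^0$, we have $k_0\ge2$ and $k_1:=k_0+N\le K$. Define $\hat u_k$ and $\bar u_k$ by

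$$\chi'(\hat u_k)=\chi'(u^0)+k\eta,\qquad \bar u_k=\min\{\hat u_k,T\}.$$

**Lemma 3.2.** *The inadmissible points of $[0,1]$ have measure at most $20\kappa$. If $u^0$ is admissible, then:*

1. *$\hat u_k<T$ for $k<k_1$, and $\hat u_{k_1}\ge T+\delta$;*
2. *for $k\le k_1$, every $u\in[\kappa/2,T]$ with $|u-\bar u_k|\le\delta$ lies in $U_{\max\{k-k_0,0\}}$;*
3. *$\bar u_{k+1}-\bar u_k>6\delta$ for $0\le k<k_1$.*

*Proof.* For uniform $u$, the density of $\theta(u)$ is unimodal and at most $\eta/4$. The density of its fractional part is therefore at most $2$. The excluded fractional parts contribute at most $16\kappa$, and the excluded end intervals contribute $3\kappa$.

By (3.1) and monotonicity,

$$\tau(\hat u_k)\le\tfrac12-3\kappa\quad(k\le k_0),\qquad |\tau(\hat u_{k_0+j})-j|\le\tfrac12-3\kappa\quad(1\le j\le N).$$

A change of $\delta$ in $u$ changes $\tau$ by at most $\kappa$. Together with the definition of $T$, this gives (1) and (2).

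For $k+1<k_1$, the increment in (3) is at least $\eta\kappa/4>6\delta$. The last increment changes $\tau$ by at least $5\kappa$, so it is at least $10(1-\kappa)\delta>6\delta$. □

### 3.3. The polytope

Write $t^+=\max\{t,0\}$.

**Lemma 3.3.** *One can construct in polynomial time rational affine functions $A_1,\dots,A_q$ with the following property. Define recursively*

$$v_i(u)=A_i\big(u,v_1(u),\dots,v_{i-1}(u)\big)^+.$$

*Then $J(u):=[v_{q-1}(u)-2,\ v_q(u)-2]$ equals $[-u,u]$ on $U_0$, and equals $J_j$ on $U_j$ for $1\le j\le N$.*

*Proof.* Start with $t=\tau(u)+\frac12$. For each bit position $i$, from the highest to the lowest, form

$$\Big(\frac{t-2^i}{\kappa}\Big)^+-\Big(\frac{t-2^i}{\kappa}-1\Big)^+,$$

and subtract $2^i$ times this number from $t$. For $u\in U_j$, including $j=0$, these numbers are exactly the bits of $j$.

On bits, the gates NOT and AND are $(1-a)^+$ and $(a+a'-1)^+$. We thus obtain the endpoints of $J_j$ and the flag $\phi$. The next function, $(u-\phi)^+$, equals $u$ on $U_0$ and vanishes on the other sets $U_j$. Finally take

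$$v_{q-1}=\big(2+\min J_j-(u-\phi)^+\big)^+,\qquad v_q=\big(2+\max J_j+(u-\phi)^+\big)^+.\qquad\square$$

Let $\Lambda\ge1$ be an integer bounding the absolute values of all coefficients of the $A_i$. By induction, $v_i$ is $(2\Lambda)^i$-Lipschitz and at most $2(2\Lambda)^i$ on $[0,1]$. Put $B=2(2\Lambda)^q+1$.

Let $Q$ be the polytope of points $z=(u,a_1,\dots,a_q,y)$ satisfying

$$\begin{gathered}\kappa/2\le u\le T,\qquad 0\le a_i\le B,\qquad a_i\ge A_i(u,a_1,\dots,a_{i-1}),\\ -2\le y\le2,\qquad a_{q-1}-2\le y\le a_q-2.\end{gathered} \tag{3.2}$$

Write these $p$ inequalities as $\ell_r(z)\ge0$. If $u$ lies in some $U_j$ and $y\in J(u)$, then $(u,v(u),y)\in Q$.

We also need an interior point. Put $\sigma=(2\Lambda)^{-q}/4$ and $\bar z=(\frac12,\bar a,0)$, where $\bar a_i=A_i(\frac12,\bar a_1,\dots,\bar a_{i-1})^++\sigma$. By induction,

$$|\bar a_i-v_i(\tfrac12)|\le\sigma(1+\Lambda)^{i-1}\le\tfrac14.$$

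Since $J(\frac12)=[-\frac12,\frac12]$, we get $\ell_r(\bar z)\ge\sigma$ for every $r$.

Set

$$c=\frac{\delta^2}{6K},\qquad w_i=\frac{c}{(5\Lambda)^i},\qquad w=\frac{\delta w_q}{10},\qquad \varepsilon_0=\frac{\delta w}{100},$$

and define the linear function

$$g(z)=-\frac\eta2u+\sum_iw_ia_i.$$

All these data are rational and computable in polynomial time. The function $g$ is $1$-Lipschitz in the maximum norm. We decompose it as

$$g(z)=-\frac\eta2u+V(u)+G(z),\qquad V(u)=\sum_iw_iv_i(u),\quad G(z)=\sum_iw_i\big(a_i-v_i(u)\big).$$

**Lemma 3.4.** *The function $V$ is $c$-Lipschitz, and $G(z)\ge\frac12\sum_iw_i|a_i-v_i(u)|$ on $Q$. The minimum $g_*$ of $g$ over $Q$ is attained exactly on the segment*

$$\Sigma=\{(T,v(T),y):|y|\le2\}.$$

*Proof.* The first claim follows from $\sum_{i\ge1}(2/5)^i<1$. Put $\Delta_i=|a_i-v_i(u)|$. By (3.2), $a_i-v_i(u)\ge-\Lambda\sum_{j<i}\Delta_j$. Considering the two possible signs of $a_i-v_i(u)$, we obtain

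$$a_i-v_i(u)\ge\Delta_i-2\Lambda\sum_{j<i}\Delta_j.$$

Multiply by $w_i$, sum, and use $\sum_{i>j}w_i\le w_j/(4\Lambda)$. This proves the second claim. The third follows from the first two, because $c<\eta/2$ and $J(T)=[-2,2]$. □

### 3.4. The multipliers execute the program

Fix an admissible $u^0$. Put $I_k=[-\bar u_k,\bar u_k]$ for $1\le k\le k_0$, and $I_k=J_{k-k_0}$ for $k_0<k\le k_1$. In both applications, the $k$-th iterate will nearly minimize

$$\Psi_{k,s}(z)=\tfrac12D_\chi(u,u^0)+kg(z)+swy$$

over $Q$, with $s=s_k$.

**Lemma 3.5.** *Let $1\le k\le k_1$ and $|s|\le k$. Suppose that $z\in Q$ satisfies $\Psi_{k,s}(z)\le\min_Q\Psi_{k,s}+\varepsilon_0$. Then:*

1. *$|u-\bar u_k|\le\delta$ and $\operatorname{dist}(y,I_k)\le2\delta$;*
2. *$y\le\min I_k+2\delta$ if $s\ge\frac14$, and $y\ge\max I_k-2\delta$ if $s\le-\frac14$;*
3. *$g(z)\le g_*+w/50$ if $k=k_1$ and $|s|\ge\frac14$.*

*Proof.* Up to an additive constant,

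$$\Psi_{k,s}(z)=\tfrac12D_\chi(u,\hat u_k)+kV(u)+kG(z)+swy.$$

Compare $z$ with $(\bar u_k,v(\bar u_k),y')$, where $y'\in I_k$. Using $\chi''\ge4$ and Lemma 3.4, we get

$$(u-\bar u_k)^2+2(\hat u_k-\bar u_k)(\bar u_k-u)-Kc|u-\bar u_k|+kG(z)+sw(y-y')\le\varepsilon_0. \tag{3.3}$$

The second and fourth terms are nonnegative. Hence

$$(u-\bar u_k)^2\le Kc+4Kw+\varepsilon_0\le6Kc=\delta^2.$$

By Lemma 3.2(2), $u$ lies in the same set $U_j$ as $\bar u_k$. The endpoints of $J(u)$ are therefore within $\delta$ of those of $I_k$.

Next compare $z$ with $(u,v(u),y')$, where $y'\in J(u)$. This gives

$$kG(z)+sw(y-y')\le\varepsilon_0. \tag{3.4}$$

Thus $G(z)\le5w$, and Lemma 3.4 gives $|a_i-v_i(u)|\le10w/w_q=\delta$. The last constraints in (3.2) now prove (1).

If $s\ge\frac14$, take $y'=\min J(u)$ in (3.4) to get $y-y'\le4\varepsilon_0/w\le\delta$. The case $s\le-\frac14$ is symmetric. This proves (2).

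For (3), take $y'=-2\operatorname{sign}s$ in (3.3), so that the last term on the left is nonnegative. Since $\hat u_{k_1}-T\ge\delta\ge Kc$, we obtain $\delta(T-u)+G(z)\le\varepsilon_0$. Therefore

$$g(z)-g_*\le(T-u)+G(z)\le\varepsilon_0/\delta\le w/50.\qquad\square$$

Consider sequences $z^k=(u^k,a^k,y^k)$ and $s_k$, with $u^0$ admissible.

**Basic Conditions:**

- **B1):** The counter rule (2.4) holds.
- **B2):** For each $k\ge1$ there is $\tilde z^k\in Q$ with $\|\tilde z^k-z^k\|_\infty\le\varepsilon_0$. If $k\le k_1$, it also satisfies $\Psi_{k,s_k}(\tilde z^k)\le\min_Q\Psi_{k,s_k}+\varepsilon_0$.
- **B3):** For $k\ge k_1$, we have $w|y^k-y^{k_1}|\le g(z^{k_1})-g(z^k)+\varepsilon_0$.

**Proposition 3.1.** *Under B1–B3, we have $|y^k+2\omega|\le1/10$ for all $k\ge k_1$.*

*Proof.* By B2, the statements about $y$ in Lemma 3.5(1) and (2) hold for $y^k$, with $3\delta$ in place of $2\delta$. Combining them with B1 gives two rules for $k<k_1$.

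*Forced step.* If $\min I_{k+1}>y^k+3\delta$, the counter rises by exactly one. If $\max I_{k+1}<y^k-3\delta$, it falls by exactly one.

*Contracting step.* Suppose that $\min I_{k+1}+3\delta<y^k<\max I_{k+1}-3\delta$. If $s_{k+1}\ge\frac14$, then $y^{k+1}<y^k$, and so $s_{k+1}=s_k-1$. Similarly, $s_{k+1}\le-\frac14$ implies $s_{k+1}=s_k+1$. Consequently,

$$|s_k|<\tfrac54\ \Rightarrow\ |s_{k+1}|<\tfrac14,\qquad |s_k|\ge\tfrac54\ \Rightarrow\ s_{k+1}=s_k-\operatorname{sign}s_k. \tag{3.5}$$

We now follow the sequence. We have $|s_1|\le1$. By Lemma 3.2(3), the steps with $1\le k<k_0$ are contracting, so $|s_{k_0}|<\frac14$. The intervals $J_1=\{2\}$ and $J_2=\{0\}$ then force one rise and one fall.

Say that time $k$ *represents* the integer $\nu$ if $|s_k-\nu|<\frac14$ and $|y^k|\le3\delta$. Time $k_0+2$ represents $0$. Suppose that $\nu$ is represented just before the three intervals of a letter.

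- For $\mathsf P$, the three increments are forced to be $+1,+1,-1$.
- For $\mathsf M$, they are forced to be $-1,-1,+1$.
- For $\mathsf C$, the first step is contracting. By (3.5), it brings the counter to distance less than $\frac14$ from $\nu-\operatorname{sign}\nu$. The other two increments are $+1,-1$.
- For $\mathsf E$, the first two increments are $-1,+1$, which restores the counter. Since $\nu\ne0$, Lemma 3.5 then places $y$ within $3\delta$ of $-\operatorname{sign}\nu$. The third increment is therefore $\operatorname{sign}\nu$.

Each letter is thus executed correctly, and errors do not accumulate. By Lemma 3.1, time $k_1-1$ represents $2\omega$. Hence $\omega s_{k_1}>\frac34$, and Lemma 3.5 gives

$$|y^{k_1}+2\omega|\le3\delta,\qquad g(z^{k_1})\le g_*+w/50+\varepsilon_0.$$

By B2, $g(z^k)\ge g_*-\varepsilon_0$ for all $k\ge1$. Condition B3 now yields, for $k\ge k_1$,

$$|y^k+2\omega|\le3\delta+\frac1{50}+\frac{3\varepsilon_0}{w}\le\frac1{10}.\qquad\square$$

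## 4. The Strongly Convex Case

We now realize B1–B3 on the unit cube. The constraints of $Q$ are imposed through slack variables and a quadratic penalty common to both objectives, as in the penalized problems of [3, Section 3].

From here on, $\varepsilon>0$ is a further small parameter. We write $O(\varepsilon^i)$ for a quantity bounded in norm by $C\varepsilon^i$ whenever $\varepsilon\le1/C$, where $\log C$ is bounded by a fixed polynomial in the input length. The constant does not depend on $\varepsilon$, on $k$, or on the starting points under consideration. In particular, $K$, $B$, $1/\kappa$, $1/\sigma$ and $1/\varepsilon_0$ are $O(1)$. A rational $\varepsilon$ of polynomial bit length therefore makes each of the $O(\varepsilon)$ errors below smaller than $\varepsilon_0$.

**Theorem 4.1.** *Given $\Phi$ and $\gamma$, one can construct in polynomial time an integer $n$ and two strongly convex quadratics $f_1,f_2$ on $\mathbb R^n$, with rational coefficients and the same Hessian, such that the following hold on $\bar S=[0,1]^n$.*

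1. *The minimizer of $f_1$ has $x_n\ge9/10$, and the minimizer of $f_2$ has $x_n\le1/10$.*
2. *There is a set $\Omega\subset(0,1)^n$ of volume at least $1-\gamma$, containing the center of the cube, with the following property. For every $x^0\in\Omega$, Algorithm 1 with $h=\sum_i\chi(x_i)$ and $\mu=0$ converges to a Pareto minimizer $x^*$ satisfying*

$$x_n^*\ge9/10\ \text{ if }\Phi\text{ is true},\qquad x_n^*\le1/10\ \text{ if }\Phi\text{ is false}.$$

*Proof.* Write $x=(u,\xi_1,\dots,\xi_{q+1},\zeta_1,\dots,\zeta_p,x_n)$. Define the affine maps $z(x)=(u,a,y)$ and $e(x)\in\mathbb R^p$ by

$$a_i=\varepsilon^{-2}\xi_i,\qquad y=\varepsilon^{-2}\xi_{q+1}-2,\qquad e_r=\zeta_r-\varepsilon^2\ell_r(z).$$

Put

$$R(x)=\varepsilon^{-8}\|e\|^2+\varepsilon\Big(x_n-\frac{2-y}{4}\Big)^2+\varepsilon\|z\|^2,$$

$$f_1=g(z)+wy+R,\qquad f_2=g(z)-wy+R.$$

The affine map $x\mapsto(z,e,x_n-\frac{2-y}4)$ is invertible, so both functions are strongly convex.

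Let $\Omega$ consist of the points of $[\kappa,1-\kappa]^n$ whose first coordinate is admissible. It contains the center, and its volume is at least $1-(20+2n)\kappa\ge1-\gamma$. Fix $x^0\in\Omega$ and put $z^k=z(x^k)$. Since $f_1-f_2=2wy$, condition B1 holds.

*Step 1: the iterates are nearly feasible for $Q$.* Suppose that a point of the cube has $R(x)=O(\varepsilon^{-2})$. Then $e(x)=O(\varepsilon^3)$, and $\zeta\ge0$ gives $\ell_r(z)\ge-O(\varepsilon)$. Hence $(1-t)z+t\bar z\in Q$ for some $t=O(\varepsilon)$. Since $Q$ is bounded, it follows that

$$e=O(\varepsilon^3),\qquad z=O(1),\qquad \operatorname{dist}(z,Q)=O(\varepsilon),\qquad (\xi,\zeta)=O(\varepsilon^2). \tag{4.1}$$

Let $\bar x$ be the point of the cube with $z=\bar z$, $e=0$ and $x_n=\frac12$. Put $\bar f=(f_1+f_2)/2=g+R$. Comparison with $\bar x$ in the first subproblem gives

$$\bar f(x^1)\le\bar f(\bar x)+w|y^0|+\tfrac12D_h(\bar x,x^0)=O(\varepsilon^{-2}).$$

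The values $\bar f(x^k)$ are nonincreasing, and $g\ge-\eta/2$ on the cube. Thus (4.1) holds at $x^k$ for every $k\ge1$. Let $\tilde z^k$ be the nearest point of $Q$ to $z^k$.

*Step 2: condition B2.* Let $1\le k\le k_1$. Summing (2.2) gives

$$\tfrac12\big(\nabla h(x^k)-\nabla h(x^0)\big)+\nabla_x(kg+s_kwy)+\sum_{i=1}^k\nabla R(x^i)=0. \tag{4.2}$$

Given $\hat z\in Q$, put $z'=(1-t)\hat z+t\bar z$, where $t=\|e(x^k)\|/(\varepsilon^2\sigma)=O(\varepsilon)$. Define $x'$ by

$$z(x')=z',\qquad e(x')=e(x^k),\qquad x'_n=x^k_n.$$

The choice of $t$ makes $\zeta'\ge0$. So $x'$ lies in the cube, and $(\xi',\zeta')=O(\varepsilon^2)$.

Take the inner product of (4.2) with $x'-x^k$. All terms coming from $\varepsilon^{-8}\|e\|^2$ vanish, because $e$ is affine and $e(x')=e(x^k)$. The other terms of $R$ contribute $O(\varepsilon)$. Hence

$$\tfrac12\langle\nabla h(x^k)-\nabla h(x^0),x'-x^k\rangle+k\big(g(z')-g(z^k)\big)+s_kw(y'-y^k)=O(\varepsilon). \tag{4.3}$$

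By convexity, the inner product in (4.3) is at most $D_h(x',x^0)-D_h(x^k,x^0)$. The coordinates $\xi,\zeta$ of both points are $O(\varepsilon^2)$, and $|\chi(t)|\le2\sqrt t$. This difference therefore equals

$$D_\chi(u',u^0)-D_\chi(u^k,u^0)+O(\varepsilon).$$

We conclude that $\Psi_{k,s_k}(z^k)\le\Psi_{k,s_k}(z')+O(\varepsilon)$. The function $\Psi_{k,s_k}$ is $O(1)$-Lipschitz where $\kappa/4\le u\le1-\kappa/4$. Thus

$$\Psi_{k,s_k}(\tilde z^k)\le\Psi_{k,s_k}(\hat z)+O(\varepsilon).$$

As $\hat z\in Q$ was arbitrary, B2 follows.

*Step 3: condition B3.* We first show that $R(x^{k_1})=O(\varepsilon)$. Take $\hat z=\bar z$ in Step 2. Then $\zeta'_r\ge\varepsilon^2\sigma/2$, and (4.3) gives

$$\sum_{i=1}^n\chi'(x_i^k)(x_i'-x_i^k)=O(1).$$

Each summand is at most $\chi(x_i')-\chi(x_i^k)\le\log2$. Hence each is also at least $-O(1)$.

If $\zeta_r^k\le\varepsilon^2\sigma/4$, this shows that $\chi'(\zeta_r^k)=O(\varepsilon^{-2})$. Otherwise $\varepsilon^2\sigma/4<\zeta_r^k\le\frac12$, and the same bound is immediate. The bound holds for all $1\le k\le k_1$.

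The $\zeta_r$-component of (2.2) reads

$$e_r(x^{k_1})=-\frac{\varepsilon^8}{4}\big(\chi'(\zeta_r^{k_1})-\chi'(\zeta_r^{k_1-1})\big)=O(\varepsilon^6).$$

So $R(x^{k_1})=O(\varepsilon)$. For $k\ge k_1$, neither objective exceeds its value at $x^{k_1}$. Therefore

$$g(z^k)-g(z^{k_1})+w|y^k-y^{k_1}|\le R(x^{k_1})-R(x^k)\le O(\varepsilon),$$

which is B3.

*Step 4: conclusion.* By Lemma 2.1 and strict convexity, the iterates converge to a Pareto minimizer $x^*$. By Proposition 3.1, $|y(x^*)+2\omega|\le1/10$. The variable $x_n$ occurs in only one term, which is common to both objectives. At every Pareto minimizer it must therefore equal the projection of $(2-y)/4$ onto $[0,1]$. This proves (2).

For (1), let $x$ minimize $f_1$. Comparison with a point having $z=(T,v(T),-2)$ and $e=0$ gives

$$f_1(x)\le g_*-2w+O(\varepsilon).$$

Since $y=O(\varepsilon^{-2})$ on the cube, we have $R(x)=O(\varepsilon^{-2})$, and (4.1) applies. Thus $g(z)\ge g_*-O(\varepsilon)$, which forces $y\le-2+O(\varepsilon)$ and hence $x_n\ge9/10$. The argument for $f_2$ is symmetric. □

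**Corollary 4.1.** *Consider Algorithm 1 with $h=\sum_i\chi(x_i)$ and $\mu=0$, started at the center of $[0,1]^n$. Given two rational strongly convex quadratics, it is PSPACE-hard to approximate the last coordinate of the limit within $1/3$.*

*Proof.* For the instances of Theorem 4.1, comparing such an approximation with $1/2$ decides $\Phi$. □

Unless P = PSPACE, the limit therefore cannot be described in general by an auxiliary problem that can be written down and solved in polynomial time. This applies whether that problem is a weighted sum, a Chebyshev scalarization, or a Bregman projection.

## 5. The Linear Case

The curvature of the objectives is not the source of the hardness. If we work on $Q$ itself, linear objectives suffice, and the whole Pareto set can be supplied with the input.

**Theorem 5.1.** *Given $\Phi$ and $\gamma$, one can construct in polynomial time a rational system of inequalities describing a polytope $Q$, an interior point $\bar z$, two linear objectives, and a segment $\Sigma\subset Q$ parametrized by the coordinate $y\in[-2,2]$, such that the following hold.*

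1. *The set of Pareto minimizers and the set of weak Pareto minimizers both equal $\Sigma$.*
2. *Let $h$ be the function (2.1) for this system, and let $0\le\mu\le1$. There is a set $\Omega\subset\operatorname{int}Q$, containing $\bar z$ and having at least a fraction $1-\gamma$ of the volume of $Q$, with the following property. From every point of $\Omega$, Algorithm 1 converges to a point of $\Sigma$ with*

$$y\le-1.9\ \text{ if }\Phi\text{ is true},\qquad y\ge1.9\ \text{ if }\Phi\text{ is false}.$$

*In particular, deciding which half of $\Sigma$ contains the limit from $\bar z$ is PSPACE-hard.*

*Proof.* Describe $Q$ by the inequalities $\ell_r\ge0$, together with the two redundant inequalities $u/\varepsilon\ge0$ and $(1-u)/\varepsilon\ge0$. Take

$$f_1=(g+wy)/\varepsilon,\qquad f_2=(g-wy)/\varepsilon.$$

By Lemma 3.4, a point outside $\Sigma$ is worse in both objectives than the point of $\Sigma$ with the same $y$. Every point of $\Sigma$ minimizes $f_1+f_2$ and is thus a Pareto minimizer. This proves (1).

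Let $\Omega$ consist of the points $z^0$ with $u^0$ admissible and $\ell_r(z^0)\ge\kappa\sigma$ for all $r$. It contains $\bar z$.

To estimate its volume, consider a nonconstant affine function whose range on $Q$ has length $W$. Its value at a uniform point of $Q$ has density at most $(q+2)/W$. Indeed, $Q$ contains the two cones that join any level section to a minimizer and a maximizer of the function.

The range of $u$ has length at least $\frac12$. By Lemma 3.2, $u^0$ is inadmissible with probability at most $40n\kappa$. Each $\ell_r$ is nonnegative on $Q$ and has maximum at least $\sigma$. So its values below $\kappa\sigma$ occupy at most a fraction $\kappa$ of its range, and they have probability at most $n\kappa$. The total excluded fraction is at most $(40+p)n\kappa\le\gamma$.

Fix $z^0\in\Omega$. Condition B1 holds by (2.4). Condition B3 holds because both objectives are nonincreasing. Summing (2.2) shows that $z^k$ minimizes

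$$\varepsilon^{-1}\big(kg(z)+s_kwy\big)+\tfrac12D_H(z,z^0)$$

over $Q$. The two redundant inequalities contribute exactly $\varepsilon^{-1}D_\chi(u,u^0)$ to $D_H(z,z^0)$. The other inequalities and the term $\mu\|z-z^0\|^2$ contribute $O(1)$, uniformly on $Q$.

Hence $z^k$ minimizes $\Psi_{k,s_k}$ over $Q$ up to $O(\varepsilon)$. This is B2 with $\tilde z^k=z^k$. Lemma 2.1 and Proposition 3.1 complete the proof. □

**Remark 5.1.** The method in [3] stops when $\|d^k\|$ falls below a tolerance. In both constructions, Lemmas 3.2(3) and 3.5(1) give $\|d^k\|>2\delta$ for $k<k_1$. With a tolerance of at most $\delta$, the method therefore performs at least $k_1$ iterations. By Proposition 3.1, the sign of $y$ at its output still decides $\Phi$.

**Remark 5.2.** Suppose that the method is run from $M$ uniformly distributed starting points on an instance of either theorem. With probability at least $1-M\gamma$, all the runs select the same end of the Pareto set. The size of the instance grows only polynomially in $\log(1/\gamma)$ when $\gamma$ is a power of $1/2$, so this remains true for exponentially many starts.

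**Remark 5.3.** Our instances have coefficients of polynomial bit length but of exponentially different magnitudes. The theorems make no claim about well-conditioned problems or about a fixed dimension. They also give only a lower bound: we do not show that the limit of the exact iteration can be approximated in polynomial space.
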